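# Short Proofs for High-Dimensional Network Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference of unknown range complicates causal inference on networks. The HNCI method of Du, Ding, Fan and Lv (2024) provides confidence intervals for the average direct treatment effect on the treated (ADET) and a confidence set for the neighborhood size. We give short, self-contained proofs of both guarantees. Under the original conditions, one step of the fitting algorithm, started at least squares, returns the oracle estimator, and coverage of the ADET follows. For the neighborhood size, the random candidate set equals an explicit nonrandom set with high probability, which gives both coverage theorems under weaker hypotheses. Two parts of the original statements need correction: a global minimizer of the penalized objective requires an extra condition, and the doubly robust variance omits a covariance term. We give counterexamples and prove corrected statements.

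*Keywords:* Network interference; Average direct treatment effect on the treated; Grouping pursuit; Oracle property; Repro samples

## 1 Introduction

When units are linked by a network, treating one unit can change the outcomes of others. The distance over which this happens is seldom known. Belloni et al. (2022) model the interference as a function of a node's neighborhood. Within their framework, Du et al. (2024), henceforth DDFL, write the untreated outcomes as a linear regression whose coefficients fall into unknown groups. Their main guarantee is valid inference on the ADET after these groups are estimated by the square-root fused clipped Lasso (SFL); see their Theorems 2 and 3. Their Theorems 4 and 5 give the companion guarantee for the neighborhood size.

The existing proofs are long. The analysis of SFL passes through optimality conditions, a smoothed penalty and Hessian bounds, and refers to Shen and Huang (2010) for its uniqueness step. The analysis of the neighborhood size adapts Wang et al. (2022) and uses eleven lemmas. We know of no shorter proofs of these results.

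Our proofs rest on two observations. First, the restricted eigenvalue condition of DDFL, applied to a single two-block partition, already makes least squares uniformly accurate. One Cauchy–Schwarz inequality then shows that the next iterate is the oracle estimator. Second, the models for different neighborhood sizes are nested, so an elementary comparison of residuals identifies the entire candidate set. This also accounts for the dependence of that set on the data, which the original proof does not discuss.

Several ideas are borrowed. Reaching the oracle estimator in one step is due to Zou and Li (2008) and Fan et al. (2014). The closest result for fusion penalties is Theorem 3.2 of Ke et al. (2013), which assumes an accurate initial estimate. Ma and Huang (2017) also dominate the score by the within-group penalty. The conditional test, and the idea that some repro sample lands in a favorable open set, come from Wang et al. (2022). Our proofs invoke none of these results.

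Two claims of DDFL are false as literally stated, and we prove them only in corrected form.

- DDFL treat the minimizer of the SFL objective and the output of their algorithm as the same estimator. Under their conditions we prove the oracle property for the algorithm, with least squares as the starting value, which they leave unspecified. For global minimizers the claim fails (Example 2), and we prove it under one further condition.
- Their doubly robust interval can have the wrong level (Example 1). We characterize when it is valid and give a corrected interval that needs no further condition.

Section 2 sets up the model. Sections 3 and 4 state the theorems, numbered as in DDFL, and Section 5 discusses them. All proofs are in the Supplementary Material.

## 2 Model setting under network interference

### 2.1 Model assumptions

A network has $n$ nodes with treatments $z_i\in\{0,1\}$ and known propensity scores $p_i\in(0,1)$. There are $n_0$ untreated nodes and $n_1\ge1$ treated nodes. For each depth $k\in\{0,\dots,n\}$, every node has an observed feature, computed from its $k$-hop neighborhood and the treatments there. Unless stated otherwise, probabilities are conditional on the network, covariates and treatments. We use only the following part of the DDFL model.

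**Assumption 1.** The outcomes are
$$Y_i=z_i\tau_i+f_i+\epsilon_i,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\qquad |f_i|\le F,$$
where $\sigma,F>0$ are constants and $f_i$ is a function of the depth-$k_0$ feature of node $i$. Nodes with equal features at one depth have equal features at all smaller depths. At the depth used for matching, the feature of each treated node occurs among the untreated nodes.

The targets are the ADET $\tau=n_1^{-1}\sum_i z_i\tau_i$ and the neighborhood size $k_0$.

The depth-$k$ features divide the untreated nodes into $d(k)$ *cells*. Let $X_k\in\{0,1\}^{n_0\times d(k)}$ be the membership matrix, $H_k$ the projection onto its column space, and $Q_k=I-H_k$. These column spaces increase with $k$. For $k\ge k_0$, the untreated outcomes satisfy
$$y=\mu+\varepsilon,\qquad \mu=X_k\beta^0,\qquad \varepsilon\sim N(0,\sigma^2I).$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function.

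### 2.2 The matching estimator

Fix $k\ge k_0$ and a partition $\mathcal G$ of the cells into classes. Each treated node joins the class containing its feature. Let $H$ project $\mathbb R^{n_0}$ onto the vectors that are constant on classes. For an untreated node $i$, put
$$a_i=\frac1{n_1}\cdot\frac{\#\{\text{treated nodes in the class of }i\}}{\#\{\text{untreated nodes in the class of }i\}},\qquad q_i=\frac{p_i}{n_1(1-p_i)}.$$

Let $\bar Y_1$ be the mean treated outcome. For a fitted vector $\hat\mu$ that is constant on classes, the outcome regression (OR) and doubly robust (DR) estimators are
$$\hat\tau^{OR}=\bar Y_1-a^T\hat\mu,\qquad \hat\tau^{DR}=\hat\tau^{OR}-q^T(y-\hat\mu).$$
For $\alpha\in(0,1)$, each interval has the form
$$\hat\tau\pm\zeta\hat\sigma\sqrt V,\qquad \zeta=\Phi^{-1}(1-\alpha/2),\qquad \hat\sigma^2=\frac{\|(I-H)y\|^2}{n_0-|\mathcal G|}.$$

In this notation, the intervals $\mathrm{CI}^{OR}$ and $\mathrm{CI}^{DR}$ of DDFL use
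$$V^{OR}=n_1^{-1}+\|a\|^2,\qquad V^{DR}=n_1^{-1}+\|a-Hq\|^2+\|q\|^2.$$
We also consider the corrected interval $\mathrm{CI}^{DR}_*$, which is centered at $\hat\tau^{DR}$ and uses
$$V_*=n_1^{-1}+\|a\|^2+\|(I-H)q\|^2.$$

## 3 Inference on the ADET

### 3.1 Inference with the OLS method

We begin with a known partition.

**Theorem 1.** *Let $\mathcal G$ be nonrandom, with $\beta^0$ constant on its classes and $n_0-|\mathcal G|\to\infty$. Take $\hat\mu=Hy$. Then $\mathbb E\hat\mu=\mu$, and the coverage probabilities of $\mathrm{CI}^{OR}$ and $\mathrm{CI}^{DR}_*$ tend to $1-\alpha$. That of $\mathrm{CI}^{DR}$ tends to $1-\alpha$ if and only if*
$$q^T(a-Hq)=o(V_*).\tag{1}$$

Ordinary least squares (OLS) takes each cell as a class. The growth condition in Theorem 1 of DDFL implies $d(k)=o(n_0)$, so it is stronger than ours. Condition (1) holds in probability under common Bernoulli designs (Section B.1), but it cannot be omitted.

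**Example 1.** Let every $p_i=1/2$, and let each feature occur twice as often among treated as among untreated nodes. Then $a_i=1/n_0$ and $q=a/2$. Hence $V^{DR}=1/n_0$, whereas $V_*=3/(2n_0)$. The nominal 95% interval $\mathrm{CI}^{DR}$ has limiting coverage $2\Phi(\zeta\sqrt{2/3})-1\approx0.89$. This assignment is atypical; Section B.1 gives a network where (1) fails for typical assignments.

### 3.2 Inference with the SFL method

Fix $k\ge k_0$ and write $X=X_k$ and $d=d(k)$. Let $N_j$ be the size of cell $j$, with extremes $N_{\min}$ and $N_{\max}$. The OLS estimator is the vector $\bar y\in\mathbb R^d$ of cell means.

Let $\mathcal G^0$ partition the cells into the $M^0$ groups on which $\beta^0$ takes a common value. Let $\xi$ be the smallest gap between these values, with $\xi=\infty$ if $M^0=1$. The *oracle estimator* $\hat\beta^o$ minimizes $\|y-X\beta\|$ over vectors that are constant on these groups.

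The SFL objective is
$$S(\beta)=L(\beta)+\lambda_1\sum_{i<j}\min\{|\beta_i-\beta_j|,\lambda_2\},\qquad L(\beta)=\frac{\|y-X\beta\|}{\sqrt{2n_0}}.$$
DDFL compute the estimator by difference-of-convex (DC) programming. Each step replaces the current vector $b$ by a minimizer of
$$S_b(\beta)=L(\beta)+\lambda_1\sum_{i<j}\big\{|\beta_i-\beta_j|-s_{ij}(b)(\beta_i-\beta_j)\big\},\tag{2}$$
where $s_{ij}(b)=\operatorname{sign}(b_i-b_j)\,\mathbf 1\{|b_i-b_j|>\lambda_2\}$.

For a partition $\mathcal G$ of the cells, let $D$ be the $n_0\times|\mathcal G|$ membership matrix of its classes. With $e=y-D\eta$, let $c_{\min}(\mathcal G,\eta)$ be the smallest eigenvalue of
$$\frac{D^T(I-ee^T/\|e\|^2)D}{\sqrt{2n_0}\,\|e\|}.\tag{3}$$
The following conditions are those of DDFL. Here $M^*$ is an integer with $M^0<M^*\le\min(\sqrt{n_0},d)$, and $C_0$ is a positive constant.

- **(RE)** $c_{\min}(\mathcal G,\eta)>(2M^*+1)\lambda_1/\lambda_2$ whenever $|\mathcal G|\le(M^*)^2$ and $\|D\eta\|^2\le C_0n_0$.
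- **(A)** $0<\lambda_2<2\xi/3$.
- **(B)** $n_0^2\lambda_1^2/(2N_{\max})-\log d\to\infty$.

**Theorem 2.** *Let $n_0\to\infty$. Assume (A) and (B), and that (RE) holds with probability tending to one. Then each of the following holds with probability tending to one.*

*(i) The DC iteration started at $\bar y$ reaches $\hat\beta^o$ in one step and stays there. The level sets of $\hat\beta^o$ form the partition $\mathcal G^0$.*

*(ii) The vector $\hat\beta^o$ is the unique global minimizer of $S$, provided that, with $\rho^2=\sigma^2+F^2$,*
$$16\rho\,n_0d\,\lambda_1\lambda_2\le N_{\min}(\xi-3\lambda_2/2)^2.\tag{4}$$

DDFL also assume $d\to\infty$, $d=o(n_0)$ and a second signal strength condition. We do not need these. Some condition like (4) is needed for global minimizers.

**Example 2.** Let $\sigma=F=1$, let $d\to\infty$ through even integers, and let every $N_j=d^3$. Set $\beta^0_j=1$ on half of the cells and $\beta^0_j=-1$ on the rest. Match $3d^3$ treated nodes to each cell of the first kind and $d^3$ to each of the second. Take $M^*=3$, $\lambda_2=1$ and $\lambda_1=\kappa/d^2$.

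For each fixed $\kappa>0$, all hypotheses of DDFL's Theorem 2 hold with probability tending to one. Condition (4) holds when $\kappa\le0.01$. When $\kappa=32$, global minimizers differ from $\hat\beta^o$ with probability tending to one, and the coverage of their OR intervals tends to zero (Section B.2). Thus (4) is sharp up to a constant in this design.

We can now state the main guarantee for the ADET.

**Theorem 3.** *Under the conditions of Theorem 2, let $\hat\beta$ be the DC output started at $\bar y$, or, if (4) holds, a global minimizer of $S$. Form the intervals from $\hat\mu=X\hat\beta$ and the partition into level sets of $\hat\beta$. Then the coverage probabilities of $\mathrm{CI}^{OR}$ and $\mathrm{CI}^{DR}_*$ tend to $1-\alpha$. That of $\mathrm{CI}^{DR}$ does so if and only if (1) holds for $\mathcal G^0$.*

## 4 Inference on the neighborhood size

As in DDFL, we now require that $k_0$ be identifiable.

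**Assumption 2.** $Q_j\mu\ne0$ for every $j<k_0$.

For $k_0\ge1$, the separation from smaller models is
$$C_{\min}=\min_{j<k_0}\frac{\|Q_j\mu\|^2}{n_0(k_0-j)}.$$

The confidence set is built in two stages. First, draw repro samples $u_1,\dots,u_B\overset{\text{i.i.d.}}{\sim}N(0,I_{n_0})$ independently of $y$, and put
$$R_k(u)=\min_{\beta,\ t\in\mathbb R}\|y-X_k\beta-tu\|^2.$$
Let $\hat k_b$ minimize $R_k(u_b)+\lambda k$ over $k$. The candidate set is $\mathcal S_B=\{\hat k_1,\dots,\hat k_B\}$.

Second, each candidate is tested. For a set $\mathcal S$ of depths and a tuning parameter $\lambda'$, let $T(y)$ be the smallest minimizer of $\|Q_jy\|^2+\lambda'j$ over $j\in\mathcal S$. For $k\in\mathcal S$ and a fresh $u\sim N(0,I)$, let
$$y^*=H_ky+\|Q_ky\|\frac{Q_ku}{\|Q_ku\|},$$
with $y^*=y$ if $Q_k=0$. Let $\pi_k$ be the mass function of $T(y^*)$, holding $y$ and $\mathcal S$ fixed. Define
$$\mathcal F_k(j)=\sum_{l:\,\pi_k(l)\le\pi_k(j)}\pi_k(l),\qquad \Gamma_\alpha(\mathcal S)=\{k\in\mathcal S:\mathcal F_k(T(y))\ge\alpha\}.$$
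The confidence set of DDFL is $\Gamma_\alpha(\mathcal S_B)$.

The first result fixes the sample size and lets $B$ grow. It involves the nonrandom set
$$\mathcal K=\{0\}\cup\{k\ge1:\ d(k-1)<\min(d(k),\,n_0-1)\}.$$

**Theorem 4.** *Fix the model, with $d(k_0)<n_0$. For every $\delta>0$ there is $\lambda_\delta>0$ with the following property. For each $\lambda\in(0,\lambda_\delta]$ there is $c_1>0$ such that, as $B\to\infty$,*
$$\mathbb P(\mathcal S_B\ne\mathcal K)\le\delta+o(e^{-c_1B}),\qquad \mathbb P\{k_0\in\Gamma_\alpha(\mathcal S_B)\}\ge1-\alpha-\delta-o(e^{-c_1B}).$$

DDFL assume $n_0-d(k_0)>4$ and assert this coverage, for some $\gamma=\gamma_\delta>0$, when
$$\frac{\gamma\sigma^2}{\sqrt{1+2\gamma^{1/4}/3}-1}\le\lambda\le\frac{n_0\gamma^{1/4}C_{\min}}6.$$
The endpoints have orders $\gamma^{3/4}$ and $\gamma^{1/4}$. For small $\gamma$ the interval is therefore nonempty and lies in $(0,\lambda_\delta]$, so their theorem follows.

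The second result fixes $B$ and lets the sample size grow.

**Theorem 5.** *Fix $B\ge1$ and $m>0$. Suppose that $\sigma^2+m\le\lambda/n_0\le C_{\min}/9$, omitting the upper bound if $k_0=0$. Then for some $c_2>0$, as $n_0\to\infty$,*
$$\mathbb P\big\{\Gamma_\alpha(\mathcal S_B)=\{k_0\}\big\}\ge1-o(e^{-c_2n_0}).$$

The hypotheses of DDFL imply $\sigma^2+m\le\lambda/n_0\le0.015\,C_{\min}$ for some $m>0$. Their conclusion is coverage of at least $1-\alpha-o(e^{-c_2n_0})$. Theorem 5 thus gives a stronger conclusion under weaker hypotheses.

## 5 Discussions

The two guarantees for $k_0$ hold for opposite reasons. In Theorem 4 the candidate set contains every depth that can be selected, and any exclusion comes from the test. In Theorem 5 the candidate set is already $\{k_0\}$, and the test plays no role.

Each correction traces to one step of the original argument. The penalty Hessian in DDFL's proof of Theorem 2 counts each pair of groups once, although groups of $g$ and $g'$ cells contribute $gg'$ terms. Their Lemma 1 discards a covariance of order $1/n$, which is also the order of the variance.

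Like those of DDFL, our results assume Gaussian errors and exact matching.

## References

Belloni, A., Fang, F., and Volfovsky, A. (2022). Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.

Du, W., Ding, R., Fan, Y., and Lv, J. (2024). HNCI: High-dimensional network causal inference. arXiv:2412.18568, version dated December 24, 2024.

Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42(3):819–849.

Ke, T., Fan, J., and Wu, Y. (2013). Homogeneity in regression. arXiv:1303.7409.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517):410–423.

Shen, X. and Huang, H.-C. (2010). Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association*, 105(490):727–739.

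Wang, P., Xie, M.-G., and Zhang, L. (2022). Finite- and large-sample inference for model and coefficients in high-dimensional linear regression with repro samples. arXiv:2209.09299.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics*, 36(4):1509–1533.

---

# Supplementary Material

Section A proves the five theorems. Section B verifies the examples and is not used in Section A. We use the standard bound $\mathbb P(\chi_1^2\ge x)\le e^{-x/2}$.

## A Proofs of Theorems 1–5

### A.1 Proof of Theorem 1

Since $H\mu=\mu$, the fit is unbiased. Moreover, $Ha=a$, and $a^T\mu$ is the mean of $f_i$ over the treated nodes. Writing $\bar\epsilon_1$ for the mean treated error, we get
$$\hat\tau^{OR}-\tau=\bar\epsilon_1-a^T\varepsilon,\qquad \hat\tau^{DR}-\tau=\bar\epsilon_1-\{a+(I-H)q\}^T\varepsilon.$$
As $a\perp(I-H)q$, these variables are exactly $N(0,\sigma^2V^{OR})$ and $N(0,\sigma^2V_*)$.

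Next, $(n_0-|\mathcal G|)\hat\sigma^2/\sigma^2\sim\chi^2_{n_0-|\mathcal G|}$, so $\hat\sigma/\sigma\to1$ in probability. Slutsky's theorem gives the first two coverage claims. It also shows that $\mathrm{CI}^{DR}$ has coverage $2\Phi(\zeta\sqrt{V^{DR}/V_*})-1+o(1)$. Expanding the squares gives $V_*-V^{DR}=2q^T(a-Hq)$, which proves the last claim. ∎

### A.2 Proof of Theorem 2

Write $i\sim j$ if $\beta_i^0=\beta_j^0$. Let $r=y-X\hat\beta^o$, which is an orthogonal projection of $\varepsilon$, and let $g=X^Tr$. We work on the event that (RE) holds and
$$\|X^T\varepsilon\|_\infty<\sigma n_0\lambda_1,\qquad \|g\|_\infty<\sigma n_0\lambda_1,\qquad \sqrt{2n_0}\,\|r\|\ge\sigma n_0.\tag{A.1}$$

This event has probability tending to one. Each coordinate of $X^T\varepsilon$ and of $g$ is centered normal with variance at most $\sigma^2N_{\max}$. The first two bounds therefore fail with probability at most $2d\exp\{-n_0^2\lambda_1^2/(2N_{\max})\}$, which tends to zero by (B). The third says $\|r\|^2/\sigma^2\ge n_0/2$, and $\|r\|^2/\sigma^2\sim\chi^2_{n_0-M^0}$ with $M^0<\sqrt{n_0}$.

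*Step 1: OLS is uniformly accurate.* Since $M^*\ge2$, we may apply (RE) with $\eta=0$ to the partition that separates a smallest cell from all the others. The smallest eigenvalue of (3) is at most the diagonal entry for that cell. As $\|y\|\ge\|r\|$,
$$\frac{5\lambda_1}{\lambda_2}<\frac{N_{\min}}{\sqrt{2n_0}\,\|y\|}\le\frac{N_{\min}}{\sigma n_0}.$$
Hence $\|\bar y-\beta^0\|_\infty\le\|X^T\varepsilon\|_\infty/N_{\min}<\lambda_2/5$, and $\bar y$ lies in the box
$$\Omega=\{b:\|b-\beta^0\|_\infty\le\lambda_2/4\}.$$
So does $\hat\beta^o$, whose coordinates are weighted averages of the $\bar y_j$ within groups. By (A), every $b\in\Omega$ satisfies
$$|b_i-b_j|<\lambda_2\ \text{ if } i\sim j,\qquad b_i-b_j>\lambda_2\ \text{ if }\beta_i^0>\beta_j^0.\tag{A.2}$$
In particular, the level sets of $\hat\beta^o$ form $\mathcal G^0$.

*Step 2: the oracle estimator uniquely minimizes $L+\lambda_1W$,* where
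$$W(\beta)=\sum_{i<j,\ i\sim j}|\beta_i-\beta_j|.$$
By the normal equations, $g$ sums to zero on each group. Choose a representative $j_0$ in each group. That group contributes $\sum_{j\sim j_0}g_j(\beta_j-\beta_{j_0})$ to $g^T\beta$, so $g^T\beta\le\|g\|_\infty W(\beta)$. Since $r^Ty=\|r\|^2$, Cauchy–Schwarz gives
$$L(\beta)\ge\frac{r^T(y-X\beta)}{\sqrt{2n_0}\,\|r\|}\ge L(\hat\beta^o)-\frac{\|g\|_\infty}{\sqrt{2n_0}\,\|r\|}\,W(\beta).$$
The last fraction is less than $\lambda_1$ by (A.1). Thus $L(\beta)+\lambda_1W(\beta)>L(\hat\beta^o)$ when $W(\beta)>0$. If $W(\beta)=0$ and $\beta\ne\hat\beta^o$, the same inequality holds by uniqueness of least squares. Since $W(\hat\beta^o)=0$, the claim follows.

*Step 3: proof of (i).* Let $b\in\Omega$. By (A.2), the terms of (2) with $i\sim j$ sum to $\lambda_1W(\beta)$. The other terms are nonnegative, and they vanish at $\hat\beta^o$, again by (A.2). Hence $S_b\ge L+\lambda_1W$, with equality at $\hat\beta^o$. By Step 2, $\hat\beta^o$ is the unique minimizer of $S_b$. Taking $b=\bar y$ and then $b=\hat\beta^o$ proves (i).

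*Step 4: proof of (ii).* By Chebyshev's inequality, we may also assume $\|y\|^2\le2n_0\rho^2$. The function $S$ is continuous and coercive; let $\beta$ be any global minimizer. From $S(\beta)\le S(0)$ we get $\|y-X\beta\|\le\|y\|$. We also have
$$\|y-X\beta\|^2=\|y-X\bar y\|^2+\sum_jN_j(\beta_j-\bar y_j)^2.\tag{A.3}$$

Replacing $\beta_j$ by $\bar y_j$ therefore lowers $L$ by at least
$$\frac{N_j(\beta_j-\bar y_j)^2}{2\sqrt{2n_0}\,\|y\|}\ge\frac{N_j(\beta_j-\bar y_j)^2}{4\rho n_0},$$
and it raises the penalty by at most $d\lambda_1\lambda_2$. Minimality and (4) give $|\beta_j-\bar y_j|\le(\xi-3\lambda_2/2)/2$. As $\bar y\in\Omega$, it follows that $|\beta_j-\beta_j^0|\le(\xi-\lambda_2)/2$. So $|\beta_i-\beta_j|\ge\lambda_2$ whenever $i\not\sim j$, and every between-group penalty is at its maximum.

Now clip $\beta$ coordinatewise to $\Omega$. Between-group penalties cannot increase. Neither can within-group differences, because the coordinates of a group are clipped to the same interval. By (A.3), $L$ strictly decreases unless $\beta\in\Omega$. Hence $\beta\in\Omega$. On $\Omega$, (A.2) shows that $S$ equals $L+\lambda_1W$ plus a constant, so Step 2 gives $\beta=\hat\beta^o$. ∎

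### A.3 Proof of Theorem 3

By Theorem 2, with probability tending to one, each interval equals the corresponding interval of Theorem 1 for $\mathcal G^0$. Their coverage probabilities therefore differ by $o(1)$. Theorem 1 applies because $n_0-M^0\ge n_0-\sqrt{n_0}\to\infty$. ∎

### A.4 Proof of Theorem 4

This proof and the next use two elementary facts. First, when $Q_ju\ne0$,
$$R_j(u)=\|Q_jy\|^2-\frac{(y^TQ_ju)^2}{\|Q_ju\|^2}.\tag{A.4}$$
Second, a repro sample $u$ selects the depth $k$ if
$$R_k(u)<\lambda\qquad\text{and}\qquad R_j(u)\ge2\lambda(k-j)\ \text{ for all }j<k.\tag{A.5}$$
Indeed, $R_j(u)+\lambda j$ is then below $\lambda(k+1)$ at $j=k$, and is at least $\lambda(k+1)$ at every other $j$.

*Step 1: the candidate set.* If $k\notin\mathcal K$, then either $H_k=H_{k-1}$, or the columns of $X_{k-1}$ together with $u_b$ almost surely span $\mathbb R^{n_0}$. In both cases $R_k(u_b)=R_{k-1}(u_b)$, so $k$ is not selected. Thus $\mathcal S_B\subseteq\mathcal K$ almost surely.

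For $k\in\mathcal K$ and $j<k$, the vector $(H_k-H_j)y$ is almost surely nonzero. There are finitely many such pairs. We can therefore choose $\lambda_\delta>0$ so that, with probability greater than $1-\delta$,
$$\|(H_k-H_j)y\|^2>2\lambda_\delta(k-j)\quad\text{for all }k\in\mathcal K,\ j<k.\tag{A.6}$$

Fix $\lambda\in(0,\lambda_\delta]$, a vector $y$ satisfying (A.6), and $k\in\mathcal K$. If $d(k)<n_0$, take $u=Q_ky$, which is almost surely nonzero. If $d(k)=n_0$, then $R_k\equiv0$ and $d(k-1)\le n_0-2$; take any $u\ne0$ orthogonal to $y$ and to the columns of $X_{k-1}$. In both cases $Q_ju=u$ for $j<k$, and (A.4) gives
$$R_k(u)=0,\qquad R_j(u)=\|(H_k-H_j)y\|^2\quad(j<k).$$
These functions are continuous at $u$, so (A.5) holds on an open neighborhood of $u$. That neighborhood has positive Gaussian measure.

Consequently $h(y)=\min_{k\in\mathcal K}\mathbb P(\hat k_1=k\mid y)$ is positive with probability greater than $1-\delta$. Choose $c_1>0$ with $\mathbb P\{h(y)<2c_1\}\le\delta$. The repro samples are independent given $y$, so
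$$\mathbb P(\mathcal S_B\ne\mathcal K)\le\delta+|\mathcal K|e^{-2c_1B}.$$

*Step 2: the test.* Assumption 2 and $d(k_0)<n_0$ give $k_0\in\mathcal K$. Consider the test of $k_0$ with the nonrandom set $\mathcal S=\mathcal K$. Conditionally on $H_{k_0}y$ and $\|Q_{k_0}y\|$, the vectors $y$ and $y^*$ have the same law, by spherical symmetry. So $T(y)$ has conditional mass function $\pi_{k_0}$.

The set $\{j:\mathcal F_{k_0}(j)<\alpha\}$ has $\pi_{k_0}$-mass less than $\alpha$. Indeed, if it is nonempty, its mass is at most the value of $\mathcal F_{k_0}$ at its most probable member. Therefore
$$\mathbb P\{k_0\notin\Gamma_\alpha(\mathcal S_B)\}\le\mathbb P\{k_0\notin\Gamma_\alpha(\mathcal K)\}+\mathbb P(\mathcal S_B\ne\mathcal K)\le\alpha+\delta+|\mathcal K|e^{-2c_1B}.\qquad∎$$

### A.5 Proof of Theorem 5

If $\mathcal S_B=\{k_0\}$, then $T\equiv k_0$ and $\Gamma_\alpha(\mathcal S_B)=\{k_0\}$. It therefore suffices to verify (A.5) at $k=k_0$ for every $u_b$.

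Suppose $\|\varepsilon\|^2<\lambda$. Then $R_{k_0}(u_b)<\lambda$. For $j<k_0$ we have $\|Q_j\mu\|^2\ge9\lambda(k_0-j)$, so the triangle inequality gives $\|Q_jy\|^2\ge4\lambda(k_0-j)$. Thus (A.5) can fail only if $R_j(u_b)<\|Q_jy\|^2/2$ for some $j<k_0$.

Put $\nu_j=n_0-d(j)$. By (A.4), given $y$, the ratio $R_j(u_b)/\|Q_jy\|^2$ is distributed as $U/(U+U')$, with independent $U\sim\chi^2_{\nu_j-1}$ and $U'\sim\chi_1^2$. It is below $1/2$ with probability
$$\mathbb P(U'>U)\le\mathbb Ee^{-U/2}=2^{-(\nu_j-1)/2}.$$
A union bound yields
$$\mathbb P(\mathcal S_B\ne\{k_0\})\le\mathbb P\{\chi^2_{n_0}\ge n_0(1+m/\sigma^2)\}+B\sum_{j<k_0}2^{-(\nu_j-1)/2}.$$

The first term is exponentially small in $n_0$ by Chernoff's bound. For the second, note that a singleton cell contributes nothing to $\|Q_j\mu\|^2$, while a cell of size $N\ge2$ contributes at most $NF^2\le2(N-1)F^2$. Summing over cells gives
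$$9mn_0(k_0-j)\le\|Q_j\mu\|^2\le2F^2\nu_j.$$
Hence $\nu_j\ge9mn_0(k_0-j)/(2F^2)$. The second term is therefore bounded by a geometric series whose sum is exponentially small in $n_0$. ∎

## B Additional technical details

### B.1 Condition (1) under random assignment

In this subsection the treatments $Z_i\sim\mathrm{Bernoulli}(p_i)$ are independent, with the $p_i$ bounded away from $0$ and $1$. Put $w_i=(Z_i-p_i)/(1-p_i)$. Let $t_l$ be the sum of $w_i$ over all nodes in class $l$, and let $o_l$ be the mean of $p_i/(1-p_i)$ over its untreated nodes. Direct substitution gives
$$q^T(a-Hq)=n_1^{-2}\sum_lo_lt_l.$$
Since $V_*\ge1/n_1$, condition (1) holds in probability whenever $\sum_lo_lt_l=o_P(n)$.

*Equal propensities.* Here $\sum_lo_lt_l$ is a bounded multiple of $\sum_iw_i=O_P(\sqrt n)$, so (1) holds in probability.

*Small neighborhoods.* Suppose that a node's class depends on the treatments only through those of other nodes within distance $k$. Suppose also that each $k$-hop neighborhood has at most $\Delta$ nodes. We have
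$$\sum_lt_l^2=\sum_{i,j}w_iw_j\mathbf 1\{i,j\text{ share a class}\}.$$
If $i$ and $j$ are more than $k$ apart, then $w_i$ is centered and independent of the other two factors. Hence $\mathbb E\sum_lt_l^2=O(n\Delta)$. By Cauchy–Schwarz, (1) holds in probability if $|\mathcal G|\Delta=o_P(n)$.

*Failure for typical assignments.* Join three cliques of sizes $b$, $b+3$ and $b+6$ in a path by two edges, so that a node's degree identifies its clique. Give the cliques propensities $1/2$, $2/3$ and $1/2$. Let the feature be $0$ on the first clique, $1$ on the second, and the parity of the number of treated neighbors on the third. Let $f_i$ equal the feature.

Apart from the bridge node, features on the third clique equal $Z_i$ if its treated count is even, and $1-Z_i$ if it is odd. By the law of large numbers, up to $o_P(1)$,
$$(t_0/b,\ t_1/b,\ o_0,\ o_1)=\begin{cases}(-1/2,\ 1/2,\ 1,\ 2)&\text{in the even case},\\ (1/2,\ -1/2,\ 1,\ 7/5)&\text{in the odd case}.\end{cases}$$
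Thus $b^{-1}\sum_lo_lt_l$ is close to $1/2$ or to $-1/5$. Since $V_*=O_P(1/b)$, the ratio $|q^T(a-Hq)|/V_*$ stays bounded away from zero with probability tending to one.

### B.2 Verification of Example 2

Statements about $y$ below hold with probability tending to one. Here $n_0=d^4$ and $\xi=2$, so (A) holds, and (B) reads $\kappa^2d/2-\log d\to\infty$. The remaining signal condition of DDFL is
$$s_{\min}(\xi-3\lambda_2/2)^2/(4\sigma^2)-2\log M^0\to\infty,$$
where $s_{\min}=n_0/2$ is the smallest number of untreated nodes in a true group. This holds too. Condition (4) reads $\kappa\le1/(64\sqrt2)$.

To check (RE), note that $|v^Te|\le\|v\|\,\|H_ke\|$ for $v$ in the column space of $X$. Also $Q_ke=Q_ky$ and $D^TD\succeq d^3I$. Uniformly over $\mathcal G$ and $\|D\eta\|^2\le C_0n_0$, we obtain
$$c_{\min}(\mathcal G,\eta)\ge\frac{d^3\|Q_ky\|^2}{\sqrt{2n_0}\,\|e\|^3}\ge\frac cd$$
for a constant $c>0$. This eventually exceeds the required $7\kappa/d^2$.

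Now take $\kappa=32$, and let $\beta$ minimize $S$. Since $\bar y\in[-2,2]^d$, clipping and (A.3) show that $\beta\in[-2,2]^d$. Hence $\min\{|\beta_i-\beta_j|,1\}\ge|\beta_i-\beta_j|/4$. Let $b_+$ and $b_-$ be the means of $\beta$ on the two true groups. Summing over the $d^2/4$ pairs between these groups gives
$$2|b_+-b_-|\le S(\beta)\le S(0)\le2.$$
For $\hat\beta^o$ the corresponding difference tends to $2$, so $\beta\ne\hat\beta^o$.

Finally, adding a constant to $\beta$ does not change the penalty. Thus $(b_++b_-)/2$ is the mean of $y$, which is $o_P(1)$. The fitted mean interference on the treated nodes is then $(3b_++b_-)/4\le1/4+o_P(1)$, while its true value is $1/2$. For every partition, $a_i\le3/n_1$ and $\hat\sigma^2\le\|y\|^2/(n_0-d)$, so the OR interval has width $O_P(n_0^{-1/2})$. Its coverage therefore tends to zero. ∎
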